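# STRETCHED EXPONENTIAL CONVERGENCE OF A PROJECTION METHOD AND THE EFFECT OF THE INERTIAL STEP: APPLICATION TO SIGNAL RECOVERY

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C33.

*Key words and phrases.* Projection method, inertial algorithm, nonlinear equations, lower bound, LASSO, signal recovery.

**Abstract.** In this paper, we prove lower bounds for the inertial three-term projection method of Ibrahim, Kumam, Sun, Chaipunya and Abubakar on the LASSO equation. We consider nondegenerate problems with orthonormal rows, a relaxation parameter at most 1 and a backtracking factor $\zeta\ge 2/3$. We assume that the Gram matrix of the support has norm less than $(1-\zeta)/\zeta$. On every such problem, the method without inertia has error $\exp(-(c_*+o(1))\sqrt k)$, with $c_*$ explicit, from an open set of starting points near the solution. From the same points, inertia in an explicit range gives linear convergence. If the inertia is capped below an explicit level, there are starting points from which no admissible choice of inertial parameters beats the order $\exp(-K\sqrt k)$. For solutions with one nonzero entry, this level is sharp: above it, the largest admissible inertia gives linear convergence from every starting point.

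## 1. Introduction

Let $\Omega$ be a closed convex subset of a Euclidean space and let $T$ be a monotone, Lipschitz continuous mapping on that space. This article concerns the speed of an iterative method for the problem
$$\text{find } w\in\Omega \text{ such that } T(w)=0. \tag{1}$$
A standard source of such equations is sparse signal recovery, since the LASSO problem
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1,\qquad A\in\mathbb R^{m\times n},\ \mu>0, \tag{2}$$
can be written in the form (1); see [2, 12].

Many derivative-free methods for (1) combine a conjugate gradient type direction with the hyperplane projection of Solodov and Svaiter [10]. Examples are the methods of Li and Li [5] and of Gao and He [3]. Linear rates are known for several projection methods. Zhao, Jin and Yao [14] obtain one under a local error bound. Yoon et al. [13] obtain one for strongly monotone mappings, with a line search that controls the relative change of $T$. On nondegenerate LASSO problems, forward-backward methods are locally linearly convergent, with or without inertia [6, 11].

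Inertial extrapolation goes back to Polyak [9] and, for monotone operators, to Alvarez and Attouch [1]. For linearly convergent iterations it can improve or worsen the contraction factor [7, 8]. Ibrahim et al. [4] added an inertial step to the method of Gao and He and stated a global convergence theorem, without a rate. They reported fewer iterations than without inertia, in particular on (2) with orthonormal rows.

Motivated by this, we ask whether the theorem of [4] can be improved to linear convergence on (2), and whether inertia matters for the answer. We assume that $A$ has orthonormal rows, that the solution is nondegenerate, and that the relaxation and backtracking parameters satisfy $\gamma\le1$ and $\zeta\ge2/3$. Let $G$ be the Gram matrix of the columns in the support. When $\|G\|<(1-\zeta)/\zeta$, we prove the following.

1. Without inertia, the error is $\exp(-(c_*+o(1))\sqrt k)$ from all points of an open cone that are close to the solution (Theorem 3.4). Accuracy $\varepsilon$ then costs order $\log^2(1/\varepsilon)$ iterations.
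2. From the same points, inertia in an explicit range finds the support in finitely many steps and gives linear convergence (Theorem 3.5). For $\gamma=1$, this covers the values $\alpha=0.8$, $\zeta=0.7$ used in [4].
3. If the cap on the inertia is below an explicit level, a lower bound of order $\exp(-K\sqrt k)$ holds from suitable starting points, for every admissible choice of inertial parameters (Theorem 3.6). Here only one eigenvalue of $G$ needs to be below $(1-\zeta)/\zeta$.
4. If the solution has one nonzero entry, this level is the exact threshold for linear convergence from every starting point (Theorem 3.7).

Thus the inertial step can change the order of convergence of the method, on problems where the forward-backward iteration is linearly convergent with no inertia at all. We know of no published rate or threshold of this kind for the methods above. One of the two expressions in our threshold is the familiar critical damping value of a momentum recursion; see O'Donoghue and Candès [8].

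The paper is organized as follows. Section 2 recalls the algorithm and shows that its three-term direction is always the negative residual. Section 3 contains the convergence analysis. Section 4 specializes the results to the signal recovery setting of [4].

## 2. Preliminaries and algorithm

We write $P_\Omega$ for the orthogonal projection onto $\Omega$ and $[\cdot]_+$ for the componentwise positive part. The letters $K$ and $\delta$ denote positive constants that do not depend on the iteration index and may change from line to line.

**Definition 2.1.** A sequence $\{w_k\}$ converges *linearly* to $z^*$ if $\|w_k-z^*\|\le K\rho^k$ for some $\rho\in(0,1)$.

The following is Algorithm 2.3 of [4], with zero tolerance and with the counter started at 1. By the method without inertia we always mean the case $\alpha=0$ of this algorithm.

**Algorithm 2.2.**

**(Step 0)** Take $w_0,w_1\in\Omega$, $\zeta\in(0,1)$, $\sigma>0$, $\gamma\in(0,2)$ and $\alpha\in[0,1)$. Set $k=1$.

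**(Step 1)** Take $\alpha_k\in[0,\bar\alpha_k]$, where, with $1/0=\infty$,
$$\bar\alpha_k=\min\Big\{\alpha,\ \frac1{k^2\|w_k-w_{k-1}\|^2}\Big\}. \tag{3}$$
We call any such choice *admissible*.

**(Step 2)** Put $v_k=w_k+\alpha_k(w_k-w_{k-1})$.

**(Step 3)** Stop if $T(v_k)=0$. Otherwise put $p_1=-T(v_1)$ and, for $k\ge2$,
$$p_k=-T(v_k)-\frac{\langle T(v_k),T(v_{k-1})\rangle}{\langle T(v_{k-1}),p_{k-1}\rangle}\,p_{k-1}+\frac{\langle T(v_k),p_{k-1}\rangle}{\langle T(v_{k-1}),p_{k-1}\rangle}\,T(v_{k-1}). \tag{4}$$

**(Step 4)** Put $u_k=v_k+\theta_kp_k$, where $\theta_k$ is the largest $\theta\in\{1,\zeta,\zeta^2,\dots\}$ with
$$-\langle T(v_k+\theta p_k),p_k\rangle\ge\sigma\theta\|T(v_k+\theta p_k)\|\,\|p_k\|^2. \tag{5}$$

**(Step 5)** Stop if $T(u_k)=0$. Otherwise put
$$w_{k+1}=P_\Omega[v_k-\gamma\eta_kT(u_k)],\qquad \eta_k=\frac{\langle T(u_k),v_k-u_k\rangle}{\|T(u_k)\|^2},$$
increase $k$ and return to Step 1.

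An exact analysis is possible because the direction has no memory.

**Lemma 2.3.** *For every $k$, we have $p_k=-T(v_k)$.*

*Proof.* This holds for $k=1$. If $p_{k-1}=-T(v_{k-1})$, the last two terms of (4) cancel. ∎

We now recall the LASSO equation [2, 12]. Let $B=[A,\,-A]$, $H=B^\top B$ and $c=\mu\mathbf 1-B^\top b$. From now on,
$$\Omega=\mathbb R^{2n}_+,\qquad T(z)=\min\{z,\,Hz+c\}=z-P_\Omega(z-Hz-c). \tag{6}$$
The zeros of $T$ are the minimizers of $\frac12\langle z,Hz\rangle+\langle c,z\rangle$ over $\Omega$. They are the points $([x^*]_+,[-x^*]_+)$ with $x^*$ a solution of (2). In particular, Algorithm 2.2 can stop only at a solution. If it does, we continue $\{w_k\}$ constantly with that solution.

## 3. Convergence analysis

Throughout this section, $2/3\le\zeta<1$ and $0<\gamma\le1$, while $\sigma>0$ is arbitrary. We put
$$\nu=\frac{\zeta}{1-\zeta}\ge2,\qquad \psi(\chi)=\frac{\gamma\zeta}{1+\nu^2\chi}\quad(\chi\ge0).$$
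We use the following conditions.

**(A1)** $AA^\top=I$.

**(A2)** $T$ has a zero $z^*\ne0$, with support $J$ and complementary index set $N$, such that $(Hz^*+c)_i>0$ for all $i\in N$ and $G=H_{JJ}$ is positive definite.

**(A3)** $\Lambda:=\|G\|<1/\nu$. In particular, $\Lambda<1/2$.

Condition (A2) is the usual nondegeneracy condition for (2). It says that the columns of $A$ in the support of $x^*$ are independent and that $|A^\top(b-Ax^*)|_i<\mu$ off the support. Up to the signs of these columns, $G$ is their Gram matrix. All minimizers of a convex quadratic program have the same gradient, so (A2) makes $z^*$ the only zero of $T$.

Put $C=H_{JN}$. By (A1) we have $H^2=2H$. Hence $I-H$ is an isometry, and (6) shows that $I-T$ is nonexpansive. So $T$ is monotone and 2-Lipschitz continuous. Moreover,
$$CC^\top=2G-G^2,\qquad \|G^{-1/2}Cy\|\le\|y\|\quad\text{for } y\ge0. \tag{7}$$
The identity is the $JJ$ block of $H^2=2H$. The inequality holds because $\|G^{-1/2}B_J^\top\|=1$, and because $\|Bz\|\le\|z'-z''\|\le\|z\|$ for $z=(z',z'')\ge0$.

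The convergence proof in [4] uses $\sum\alpha_k\|w_k-w_{k-1}\|<\infty$, whereas (3) controls only $\sum\alpha_k\|w_k-w_{k-1}\|^2$. We therefore include a proof, based on the argument of Alvarez and Attouch [1].

**Lemma 3.1.** *Let (A1) and (A2) hold. Then $w_k\to z^*$ and $v_k\to z^*$. Moreover, given a neighborhood of $z^*$, all $w_k$ and $v_k$ lie in it whenever $w_0,w_1$ are close enough to $z^*$, for every admissible $\{\alpha_k\}$.*

*Proof.* The standard projection estimate [4, (13)] uses only monotonicity and (5). It states that
$$\|w_{k+1}-z^*\|^2\le\|v_k-z^*\|^2-\gamma(2-\gamma)\sigma^2\|v_k-u_k\|^4 .$$
Put $\varphi_k=\|w_k-z^*\|^2$ and $\epsilon_k=\alpha_k\|w_k-w_{k-1}\|^2\le k^{-2}$. Expanding $\|v_k-z^*\|^2$ gives
$$\varphi_{k+1}-\varphi_k\le\alpha[\varphi_k-\varphi_{k-1}]_++2\epsilon_k-\gamma(2-\gamma)\sigma^2\|v_k-u_k\|^4 .$$
Hence
$$\sum_{k\ge1}[\varphi_k-\varphi_{k-1}]_+\le\frac{\varphi_1+2\sum_k\epsilon_k}{1-\alpha}. \tag{8}$$
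It follows that the iterates are bounded and that $\|v_k-u_k\|\to0$.

By Lemma 2.3 and Lipschitz continuity, (5) holds whenever $\theta(2+3\sigma\|T(v_k)\|)\le1$. Thus $\inf\theta_k>0$ and $T(v_k)\to0$. Since $z^*$ is the only zero, $v_k\to z^*$, and then $w_k\to z^*$.

Finally, if $w_0,w_1$ are within distance $r$ of $z^*$, then $\|w_k-z^*\|\le3^kr$. So $\sum\epsilon_k\le\sum\min\{k^{-2},4\cdot9^kr^2\}$, which tends to $0$ with $r$. The last assertion follows from (8). ∎

For $z=(z_J,z_N)$ define
$$y=z_N,\qquad g=G(z_J-z^*_J)+Cy,\qquad h=(I-G)g-Cy,$$
$$t=\|y\|,\qquad R^2=\|g\|^2+t^2,\qquad Q=\langle g,h\rangle .$$
By (A2), $T(z)=(g,y)$ near $z^*$. Also, $R$ is comparable to $\|z-z^*\|$. We write $y_k,g_k,h_k,t_k,R_k,Q_k$ for the values at $w_k$, and $y(v_k),g(v_k),\dots$ for the values at $v_k$.

In the next two lemmas, symbols without an index refer to $v_k$, and a superscript $+$ refers to $v_k-\gamma\eta_kT(u_k)$. Near $z^*$, the projection in Step 5 only replaces $y^+$ by $[y^+]_+$.

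**Lemma 3.2.** *Let (A1) and (A2) hold, and let $v_k\neq z^*$ be close enough to $z^*$.*

*(a) We have $\theta_k=1$ if and only if*
$$Q\ge\sigma\|h\|R^2. \tag{9}$$
*In this case, called a* unit step*, either $h=0$ and the algorithm stops, or $T(u_k)=(h,0)$, $\eta_k=Q/\|h\|^2$ and*
$$y^+=y,\qquad g^+=g-\gamma\eta_kGh,\qquad h^+=h-\gamma\eta_k(I-G)Gh. \tag{10}$$

*(b) If (9) fails and $R^2+\nu Q\ge R^2/2$, then $\theta_k=\zeta$. In this case, called a* reduced step*,*
$$y^+=(1-\tau)y,\quad g^+=(1-\tau)g+\tau(I-\nu G)h,\quad h^+=(1-\tau)h+\tau(I-G)(I-\nu G)h, \tag{11}$$
*where*
$$\tau=\tau_k=\gamma\zeta\,\frac{R^2+\nu Q}{\|g+\nu h\|^2+t^2}. \tag{12}$$

*Proof.* Since $T$ is affine near $z^*$, Lemma 2.3 gives
$$T(v_k+\theta p_k)=(1-\theta)(g,y)+\theta(h,0),\qquad 0\le\theta\le1 .$$
The case $\theta=1$ gives (a). For $\theta=\zeta$, the left side of (5) is $(1-\zeta)(R^2+\nu Q)$ and the right side is $O(R^3)$, so this step is accepted. Then $\gamma\eta_kT(u_k)=\tau(g+\nu h,y)$, and (11) follows from $Gg+Cy=g-h$. ∎

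**Remark 1.** By (10), a unit step does nothing to the coordinates outside the support. Without inertia, they decrease only when (9) fails. We shall see that unit steps can make $Q/R^2$ decay geometrically without changing its sign. The test (9) then fails only after about $\log(1/R)$ iterations, and this delay recurs at every scale.

**Lemma 3.3.** *Let (A1)–(A3) hold, fix $\tau_-\in(0,\psi(\Lambda))$, and put $\tau_+=(2-\Lambda)/(2-2\Lambda^2)<1$. If $v_k$ is close enough to $z^*$ and (9) fails, then the step is reduced, $R\le2t$ and $0<\tau_k\le\tau_+$. If also $y\ge0$, then $\tau_k\ge\tau_-$.*

*Proof.* Failure of (9) gives $Q/R^2<\sigma\|h\|$, and $\|h\|\to0$ as $v_k\to z^*$. By homogeneity and compactness, it suffices to prove the required inequalities, in strict form, on the set $\{R=1,\ Q\le0\}$.

By (7), $\|C\|^2=\Lambda(2-\Lambda)$, and
$$0\ge Q\ge(1-\Lambda)\|g\|^2-\|C\|\,\|g\|\,t .$$
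Hence $\|g\|\le\|C\|t/(1-\Lambda)$, which gives $t\ge1-\Lambda>1/2$. Since $\|C\|\|g\|t\le(1-\Lambda/2)\|g\|^2+(\Lambda/2)t^2$, we also get $Q\ge-\Lambda/2$. Thus $1+\nu Q>1/2$, so Lemma 3.2(b) applies and $\tau>0$.

Put $r=\|g+\nu h\|$. The Cauchy–Schwarz inequality gives
$$\frac{\tau}{\gamma\zeta}\le\frac{\|g\|r+t^2}{r^2+t^2}=\frac12+\frac{\|g\|\cdot2tr+t\,(t^2-r^2)}{2t(r^2+t^2)}\le\frac12+\frac1{2t}\le\frac{2-\Lambda}{2-2\Lambda}.$$
By (A3), $\gamma\zeta<1/(1+\Lambda)$. Therefore $\tau<\tau_+$.

Now let $y\ge0$. We claim that
$$\|h\|^2\le\Lambda R^2+2(1-\Lambda)Q. \tag{13}$$
By (7), $t^2\ge\|G^{-1/2}((I-G)g-h)\|^2$. In an orthonormal eigenbasis of $G$, with eigenvalues $a_i$, the right side of (13) minus the left side is therefore at least
$$\sum_i\Big[\Lambda g_i^2+\frac{\Lambda}{a_i}\big((1-a_i)g_i-h_i\big)^2+2(1-\Lambda)g_ih_i-h_i^2\Big].$$
The $i$th term equals $(\Lambda/a_i-1)(g_i-h_i)^2+(1-\Lambda+\Lambda a_i)g_i^2\ge0$. This proves (13).

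By (13), the denominator in (12) satisfies
$$1+2\nu Q+\nu^2\|h\|^2\le1+\nu^2\Lambda+2\big(1+\nu(1-\Lambda)\big)\nu Q\le(1+\nu^2\Lambda)(1+\nu Q).$$
The last step uses $Q\le0$ and $1+\nu^2\Lambda<1+\nu<2(1+\nu(1-\Lambda))$. Hence $\tau\ge\psi(\Lambda)>\tau_-$. ∎

We put $\tau_k=0$ at unit steps. Under (A1)–(A3), near $z^*$ we then have
$$y_{k+1}=(1-\tau_k)\,[\,y_k+\alpha_k(y_k-y_{k-1})\,]_+,\qquad 0\le\tau_k\le\tau_+<1. \tag{14}$$
In particular, a coordinate of $y_k$ that vanishes stays zero.

Fix an orthonormal eigenbasis of $G$, with eigenvalues $a_1\le\dots\le a_{|J|}=\Lambda$. With components taken in this basis, define
$$U=\{z:\ y>0,\ \ Q<0,\ \ h_i\,(Cy)_i<0\ \text{ for all } i\}.$$
This is an open cone with apex $z^*$. It contains $z^*+(0,y)$ for almost every $y>0$. Indeed, at such a point $g=Cy$ and $h=-GCy$, and $C$ has full row rank by (7).

**Theorem 3.4.** *Let (A1)–(A3) hold, let $\alpha=0$, and let $w_1\in U$ be close enough to $z^*$. Then $y_k>0$ for all $k$, and*
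$$\lim_{k\to\infty}\frac{-\log\|w_k-z^*\|}{\sqrt k}=c_*:=\sqrt{2\log(1-\gamma a_1)\,\log(1-\tau_\infty)}\ \in(0,\infty).$$
*Here $\xi=Cy_1/t_1$, the vector $f$ is the normalized projection of $-h(w_1)$ onto the eigenspace of $a_1$, $\kappa=\langle\xi,f\rangle$, and*
$$\tau_\infty=\psi\Big(\frac{\kappa^2}{1+\|(I-G)^{-1}(\xi-\kappa f)\|^2}\Big).$$

*Proof.* By Lemma 3.1, Lemmas 3.2 and 3.3 apply at every step, with $v_k=w_k$. By (14), $y_k$ is a positive multiple of $y_1$. So the projection is never active, and $Cy_k=t_k\xi$.

Choose the signs of the basis vectors so that all $\xi_i>0$. Put
$$X_k=-h_k/t_k,\qquad r_k=\|X_k\|,\qquad q_k=Q_k/t_k^2 .$$
Since $g_k=t_k(I-G)^{-1}(\xi-X_k)$, we have
$$q_k=\langle X_k,(I-G)^{-1}(X_k-\xi)\rangle. \tag{15}$$

*The direction of $X_k$ converges.* All components of $X_1$ are positive. Suppose the same holds for $X_k$. At a unit step, (9) and (15) give $0<\eta_k=q_k/r_k^2\le1/(1-\Lambda)$. By (10), the $i$th component is multiplied by
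$$1-\gamma\eta_ka_i(1-a_i)\in(1/2,1). \tag{16}$$
At a reduced step, by (11), it is multiplied by
$$1+\frac{\tau_k}{1-\tau_k}(1-a_i)(1-\nu a_i)\in[1+\delta,K]. \tag{17}$$
Thus the components stay positive and the algorithm never stops.

Unit steps decrease $r_k$, and reduced steps start from $R_k\le2t_k$. Hence $r_k$ is bounded, and $t_k$, $R_k$ and $\|w_k-z^*\|$ are comparable. Since $t_k\to0$, there are infinitely many reduced steps.

Both (16) and (17) decrease as $a_i$ increases. If $a_i>a_1$, the quotient of the factors (17) for $a_i$ and $a_1$ is at most a constant less than 1. Consequently $X_k/r_k\to f$. Note that $\kappa>0$. We can now write (15) as
$$q_k=D_k\,r_k(r_k-\kappa_k), \tag{18}$$
where $D_k,\kappa_k>0$ depend only on $X_k/r_k$, and $D_k\to1/(1-a_1)$, $\kappa_k\to\kappa$.

*Eventually $q_k>0$.* At a unit step, (10) gives
$$\frac{q_{k+1}}{q_k}=1-\gamma\frac{\langle GX_k,2X_k-\xi\rangle}{r_k^2}+\gamma^2\eta_k\frac{\langle GX_k,(I-G)GX_k\rangle}{r_k^2}\ \ge\ 1-2\gamma\Lambda>0, \tag{19}$$
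because $\langle GX_k,\xi\rangle>0$. While $q_k\le0$, all steps are reduced and $r_k$ grows geometrically. By (18), $q_k>0$ therefore holds for arbitrarily large $k$.

If $k$ is large, $q_k>0$ and step $k$ is reduced, then $r_{k+1}\ge(1+\delta)\kappa_k$. By (18), $q_{k+1}$ is then bounded below by a positive constant. Together with (19), this shows that $q_k>0$ and $r_k>\kappa_k$ for all large $k$.

*The length of a run of unit steps.* By (18), $(1-a_1)\eta_k=1-\kappa/r_k+o(1)$ at unit steps. Substituting this and $X_k/r_k\to f$ in (19), we obtain
$$\frac{q_{k+1}}{q_k}=(1-\gamma a_1)\big(1-\gamma a_1(1-a_1)\eta_k\big)+o(1). \tag{20}$$

Let $\ell_j$ be the number of unit steps between the $j$th reduced step and the next one. Let $t^{(j)}$ be the constant value of $t_k$ during this run, and let $j$ be large. The run starts with $q_k$ comparable to 1. The test (9) reads $q_k\ge\sigma r_k(R_k/t_k)^2\,t^{(j)}$, and its right side is comparable to $t^{(j)}$. By (19), the run ends with $q_k$ comparable to $t^{(j)}$.

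By (20), $q_k$ decreases geometrically within the run. So the sum of $\eta_k=q_k/r_k^2$ over the run is bounded independently of $j$. Put $L_1=-\log(1-\gamma a_1)$. Taking logarithms in (20) and summing gives
$$\ell_j\,(L_1+o(1))=\log(1/t^{(j)})+O(1). \tag{21}$$

*The rate.* Along the reduced steps, $q_k\to0$. Hence $r_k\to\kappa$ and $X_k\to\kappa f$ along these steps, and (12) gives $\tau_k\to\tau_\infty$. With $L_2=-\log(1-\tau_\infty)$, it follows that $\log(1/t^{(j)})\sim jL_2$. By (21), the $j$th reduced step has index asymptotic to $j^2L_2/(2L_1)$. Therefore $\log(1/t_k)\sim\sqrt{2L_1L_2k}$. ∎

**Remark 2.** In this proof, $\|T(v_k)\|$ and $\|T(u_k)\|$ are both comparable to $t_k$. With the stopping tests of [4] and a tolerance $\varepsilon\to0$, the number of iterations is therefore $(1+o(1))\,c_*^{-2}\log^2(1/\varepsilon)$.

The next theorem shows that enough inertia removes this delay.

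**Theorem 3.5.** *Let (A1)–(A3) hold, let $1-\psi(\Lambda)<\alpha<2/\sqrt5$, and take $\alpha_k=\bar\alpha_k$. There is an index $k_0$ such that, for all $w_0=w_1\in U$ close enough to $z^*$, we have $y_k=0$ for $k\ge k_0$, and $w_k\to z^*$ linearly.*

*Proof.* We may assume that the algorithm does not stop. Choose $\tau_->1-\alpha$ in Lemma 3.3, and choose $k_0$ with $\tau_-(1+\alpha+\dots+\alpha^{k_0-2})>1$. By Lemma 3.1, we may assume that (14) holds for all $k$ and that $\alpha_k=\alpha$ for $k\le k_0$.

Each $y_k$ is a nonnegative multiple of $y_1$. Since $Q_1<0$, the first step is reduced, and $t_1-t_2\ge\tau_-t_1$. By (14), $t_k-t_{k+1}\ge\alpha(t_{k-1}-t_k)$ whenever $k\le k_0$ and $t_{k+1}>0$. If $t_{k_0}$ were positive, these decrements would add up to more than $t_1$. Hence $y_k=0$ for all $k\ge k_0$.

Let $k>k_0$. Then $y(v_k)=0$, so the step is a unit step by Lemma 3.3. Put $e_k=(w_k-z^*)_J$, $d_k=e_k-e_{k-1}$ and $g=G(e_k+\alpha_kd_k)$. We have $d_{k+1}=\alpha_kd_k-s_k$, where $s_k$ is the orthogonal projection of $\gamma g$ onto the line spanned by $h=(I-G)g$. Since
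$$\Big\|g-\frac2{2-\Lambda}h\Big\|\le\frac{\Lambda}{2-\Lambda}\|g\|\le\frac13\|g\|,$$
it follows that
$$\|\gamma g-s_k\|^2\le\tfrac18\|s_k\|^2,\qquad \|s_k\|^2=\gamma\langle g,s_k\rangle\ge\tfrac89\gamma^2\|g\|^2 .$$

Put $E_k=\gamma\langle e_k,Ge_k\rangle+\|d_k\|^2$. Expanding both quadratic forms around $e_k+\alpha_kd_k$ gives
$$\gamma\langle e_{k+1},Ge_{k+1}\rangle-\gamma\langle e_k,Ge_k\rangle\le2\gamma\alpha_k\langle g,d_k\rangle-(2-\Lambda)\|s_k\|^2 .$$
Therefore
$$\begin{aligned}E_{k+1}-E_k&\le-(1-\alpha_k^2)\|d_k\|^2+2\alpha_k\langle d_k,\gamma g-s_k\rangle-(1-\Lambda)\|s_k\|^2\\&\le-\big(1-\tfrac54\alpha^2\big)\|d_k\|^2-\big(\tfrac12-\Lambda\big)\|s_k\|^2 .\end{aligned}$$
Here the cross term was bounded by $\frac14\alpha^2\|d_k\|^2+4\|\gamma g-s_k\|^2$. Both coefficients in parentheses are positive. Since $e_k=G^{-1}g-\alpha_kd_k$, we have $E_k\le K(\|d_k\|^2+\|s_k\|^2)$. Thus $E_{k+1}\le(1-\delta)E_k$. ∎

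We next show that small inertia cannot give linear convergence from all starting points, however the $\alpha_k$ are chosen. For $a\in(0,1)$ and $\chi>0$, put
$$\alpha_c(a,\chi)=\min\Big\{\frac{1-\sqrt{\gamma a}}{1+\sqrt{\gamma a}},\ \ 1-\psi(\chi)\Big\}.$$

**Theorem 3.6.** *Let (A1) and (A2) hold, and let $G$ have an eigenvalue $a<1/\nu$. Put $\chi=a$ if $|J|=1$, and $\chi=a(1-a)$ otherwise. If $0\le\alpha<\alpha_c(a,\chi)$, then there are points $w_0=w_1\in\Omega$ with $t_1>0$, arbitrarily close to $z^*$, such that every admissible choice of $\{\alpha_k\}$ gives*
$$\|w_k-z^*\|\ge t_k\ge t_1e^{-K\sqrt k}\qquad\text{for all }k\ge1 .$$

*Proof.* We first find unit vectors $f$ and $d\ge0$ with
$$Gf=af,\qquad Cd=\sqrt\chi\,f .$$
Let $f$ be a unit eigenvector for $a$, and put $x=A^\top B_Jf$. Then $Ax=B_Jf$ and $\|x\|^2=a$. On the support of $x^*$, the entries of $x$ are those of $af$ multiplied by the signs of $x^*$.

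If $|J|=1$, take $f=-1$. Then $([x]_+,[-x]_+)$ is supported in $N$, has norm $\sqrt a$, and is mapped by $C$ to $af$. Otherwise, let $x'$ be $x$ with its entries on the support of $x^*$ set to zero. Then $\|x'\|^2=a(1-a)$ and $Ax'=(1-a)B_Jf$. So $([x']_+,[-x']_+)$ is supported in $N$ and is mapped by $C$ to $a(1-a)f$. Normalizing gives $d$ in both cases.

Consider the points with $y=td$ and $g=-\omega f$, where $t>0$ and $\omega\ge0$. At such a point,
$$h=-\big((1-a)\omega+\sqrt\chi\,t\big)f\ne0,\qquad Q=\omega\|h\|\ge0 .$$
The test (9) becomes $\omega\ge\sigma(\omega^2+t^2)$. Near $z^*$, Lemma 3.2 gives two possibilities.

- A unit step sends $(\omega,t)$ to $((1-\gamma a)\omega,\,t)$.
- Otherwise $\omega<2\sigma t^2$, and the step is reduced with $\tau=\psi(\chi)+O(t)$. It gives $t^+=(1-\tau)t$ and $\omega^+\ge\tau(1-\nu a)\sqrt\chi\,t$.

Start with $\omega_0=\omega_1=0$ and with $t_0=t_1>0$ small. By Lemma 3.1, all iterates stay as close to $z^*$ as we need. Put $\rho=1-\sqrt{\gamma a}$. If $\omega_k\ge\rho\,\omega_{k-1}\ge0$, the first bound on $\alpha$ gives
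$$\omega(v_k)\ge\big(1-\alpha(\rho^{-1}-1)\big)\omega_k\ge\frac{\omega_k}{1+\sqrt{\gamma a}}. \tag{22}$$
A unit step then yields $\omega_{k+1}\ge\rho\,\omega_k$.

Write $\psi=\psi(\chi)$. By the second bound on $\alpha$, we can fix $0<\epsilon<\min\{\psi,1/2\}$ so that
$$\delta_0:=\frac{(1-\psi-\epsilon)(1-\epsilon)-\alpha}{1-\alpha}>0 .$$
Call an index $k$ *good* if step $k$ is reduced, $0<t_k\le t_1$, $\omega_k\ge\rho\,\omega_{k-1}\ge0$, and $0\le t_{k-1}-t_k\le\epsilon t_k$. The index 1 is good.

Let $k$ be good. Then $(1-\epsilon)t_k\le t(v_k)\le t_k$, and (22) gives $\omega_k\le4\sigma t_k^2$. If $t_1$ is small enough, it follows that
$$\omega_{k+1}\ge\delta t_k\ge\omega_k,\qquad (1-\psi-\epsilon)(1-\epsilon)\,t_k\le t_{k+1}\le(1-\psi+\epsilon)\,t_k .$$
During the following unit steps, each decrement of $t$ is nonnegative and at most $\alpha$ times the previous one. Hence the values of $t$, at the iterates and at the extrapolated points, remain at least
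$$t_k-\frac{t_k-t_{k+1}}{1-\alpha}\ge\delta_0t_k .$$
Since the iterates converge to $z^*$, there is a next reduced step $k'$. Applying (22) repeatedly, we get
$$\tfrac12\,\delta\,\rho^{\,k'-k-1}t_k\le\omega(v_{k'})<2\sigma t_k^2 ,$$
that is,
$$k'-k-1>\frac{\log(\delta/(4\sigma t_k))}{\log(1/\rho)}. \tag{23}$$
For small $t_1$, this gives $t_{k'-1}-t_{k'}\le\alpha^{k'-k-1}t_k\le\epsilon\delta_0t_k\le\epsilon t_{k'}$. So $k'$ is good.

Let $1=k_1<k_2<\cdots$ be the indices of the reduced steps. We have shown that
$$\delta_0^{\,j-1}t_1\le t_{k_j}\le(1-\psi+\epsilon)^{j-1}t_1 .$$
The upper bound and (23) give $k_{j+1}-k_j\ge\delta j$. Hence, for $k_j\le k<k_{j+1}$, we have $j\le K\sqrt k$ and $t_k\ge\delta_0^{\,j}t_1$. ∎

For a solution with one nonzero entry, both the exponent $\sqrt k$ and the level $\alpha_c$ in Theorem 3.6 are sharp.

**Theorem 3.7.** *Let (A1)–(A3) hold with $|J|=1$, write $G=a$, and let $w_0,w_1\in\Omega$ be arbitrary.*

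*(i) For every $\alpha\in[0,1)$ and every admissible $\{\alpha_k\}$, we have $\|w_k-z^*\|\le Ke^{-\delta\sqrt k}$.*

*(ii) If $\alpha_c(a,a)<\alpha<1$ and $\alpha_k=\bar\alpha_k$, then $w_k\to z^*$ linearly.*

*Proof.* We may assume that the algorithm does not stop. By Lemma 3.1, Lemmas 3.2 and 3.3 apply for all large $k$, and we consider only such $k$.

By (14), once a coordinate of $y_k$ fails to increase, it never increases again. Since $y_k\to0$, every coordinate is eventually nonincreasing, and is eventually either always zero or always positive. So for large $k$ the projection is inactive and
$$0\le y(v_k)\le y_k,\qquad y_{k+1}=(1-\tau_k)\,y(v_k). \tag{24}$$
In particular, $\tau_k\ge\tau_-$ at reduced steps.

Now $g$, $h$ and $Cy$ are scalars. Write
$$g_{k+1}=(1-\gamma a)\,g(v_k)+r_k .$$
At a unit step, $r_k=0$ by (10), and (9) gives
$$g(v_k)h(v_k)>0,\qquad |g(v_k)|\ge\sigma\,t(v_k)^2. \tag{25}$$
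At a reduced step, there are two cases at $v_k$. Either $(1-a)|g|\le|Cy|$, or $g$ and $h$ have the same sign, and then $|g|<\sigma R^2\le4\sigma t^2$. In both cases, (11) gives
$$|r_k|\le K\big(|Cy(v_k)|+t_k^2\big). \tag{26}$$

Put $W_k^2=\gamma a\,g_k^2+(g_k-g_{k-1})^2$. If $r_k=0$, direct expansion gives
$$W_{k+1}^2-W_k^2=-(\gamma a)^2(1-\gamma a)\,g(v_k)^2-\big(1-(1-\gamma a)\alpha_k^2\big)(g_k-g_{k-1})^2\le-\delta W_k^2 .$$
By the triangle inequality, there is therefore $\rho<1$ such that, at every step,
$$W_{k+1}\le\rho W_k+2|r_k|. \tag{27}$$

(i) Consider the steps with index in $[k/2,k)$. If at least $\sqrt k$ of them are reduced, then $t_k\le K(1-\tau_-)^{\sqrt k}$. Otherwise they contain at least $\sqrt k/3$ consecutive unit steps. If $j$ is the last of these, then (24), (25) and (27) give
$$\sigma t_k^2\le|g(v_j)|\le KW_j\le K\rho^{\sqrt k/3}.$$
In both cases $t_k\le Ke^{-\delta\sqrt k}$. By (26) and (27), $W_k\le K\rho^{k/2}+Kt_{\lfloor k/2\rfloor}$. This proves (i).

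(ii) By (i), $k\|w_k-w_{k-1}\|\to0$, so $\alpha_k=\alpha$ for large $k$. If there are only finitely many reduced steps, then $W_k$ and $y_k-y_{k-1}$ decay geometrically, and we are done. Suppose there are infinitely many. Since $R\le2t$ at each of them, some coordinate $Y_k$ of $y_k$ is positive for all large $k$.

After a reduced step $k$, we have $Y_k-Y_{k+1}\ge\tau_-Y_k$, and each later decrement is at least $\alpha$ times the previous one. Positivity forces $\tau_-\le1-\alpha$. As $\tau_-<\psi(a)$ is arbitrary, $\alpha\le1-\psi(a)$. The hypothesis $\alpha>\alpha_c(a,a)$ now implies
$$\alpha>\frac{1-\sqrt{\gamma a}}{1+\sqrt{\gamma a}} .$$
Equivalently, the polynomial $\lambda^2-(1-\gamma a)(1+\alpha)\lambda+(1-\gamma a)\alpha$ has nonreal roots. This is the characteristic polynomial of the recursion for $g_k$ during unit steps. Hence, along a run of unit steps, $g(v_j)=g_{j+1}/(1-\gamma a)$ is a damped sinusoid with a fixed frequency in $(0,\pi)$. So there is an integer $P$ such that any $P$ consecutive unit steps include one with $g(v_j)\ge0$ and one with $g(v_j)\le0$.

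Next put $\kappa_k=Cy_k$. By (24), $\kappa_k$ and $Y_k$ satisfy the same linear recursion, and therefore
$$\kappa_{k+1}Y_k-\kappa_kY_{k+1}=\alpha(1-\tau_k)(\kappa_kY_{k-1}-\kappa_{k-1}Y_k).$$
Thus $\kappa_k/Y_k$ is eventually monotone, and $\kappa_k$ is eventually nonnegative or eventually nonpositive. Then $|\kappa_k|$ is a nonnegative solution of that recursion which tends to zero. The argument for (24) gives $|Cy(v_k)|\le|\kappa_k|$ for large $k$. With $M_k=|\kappa_k|+t_k^2$, we obtain, for some constant $K_0$,
$$M_{k+1}\le(1-\tau_k)M_k,\qquad |r_k|\le K_0M_k .$$

Put $V_k=W_k+(4K_0/\tau_-)M_k$. By (27),
$$V_{k+1}\le\max\{\rho,\,1-\tau_-/2\}\,V_k\quad\text{at reduced steps},$$
$$V_{k+1}\le V_k-(1-\rho)W_k\quad\text{at unit steps}.$$
Among any $P$ consecutive unit steps, there is one, say $j$, with $g(v_j)\,Cy(v_j)\ge0$. For this step, (25) gives both $(1-a)|g(v_j)|>|Cy(v_j)|$ and $|g(v_j)|\ge\sigma t(v_j)^2$. Since $y_{j+1}=y(v_j)$, we get $M_{j+1}\le KW_j$, and hence $V_{j+1}\le KW_j$. The inequality for unit steps then yields $V_{j+1}\le V_j/(1+\delta)$.

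Thus $V_k$ is eventually nonincreasing and contracts by a fixed factor in every $P$ consecutive steps. So $g_k$ and $t_k$ tend to zero linearly. ∎

## 4. Application to signal recovery

The recovery experiment of [4] uses a matrix with orthonormal rows, $m/n=1/4$, $\zeta=0.7$ and $\alpha=0.8$. The value of $\gamma$ is not reported there, and we take $\gamma=1$.

With these values, (A3) reads $\Lambda<3/7$. It holds whenever $\sqrt{n/m}\,A$ has a restricted isometry constant less than $5/7$ at the sparsity of the LASSO solution. We do not claim to have checked (A2) or (A3) for the particular random instances of [4]. Under (A3),
$$\psi(\Lambda)>\frac{0.7}{1+7/3}=0.21 .$$
So $\alpha=0.8$ satisfies the hypothesis of Theorem 3.5 on every problem satisfying (A1)–(A3). On each such problem, and for starting points in $U$ near the solution, this inertia reduces the iteration count from order $\log^2(1/\varepsilon)$ to $O(\log(1/\varepsilon))$.

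Smaller inertia need not suffice. If $0.01\le a\le1/4$, then $\alpha_c(a,a(1-a))\ge1/3$. Suppose (A1) and (A2) hold and $G$ has an eigenvalue in this interval. By Theorem 3.6, linear convergence then fails from some starting points for every cap in the classical range $\alpha<1/3$ of [1].

**Example.** Let $A=\frac15(3,2,2,2,2)$, $b=1$ and $\mu=0.01\|A^\top b\|_\infty=0.006$. The solution is $x^*=(1.65,0,0,0,0)^\top$. Off the support, the entries of $A^\top(b-Ax^*)$ equal $0.004<\mu$, and $G=9/25<3/7$. Thus (A1)–(A3) hold, and
$$\alpha_c\big(\tfrac9{25},\tfrac9{25}\big)=\min\big\{\tfrac14,\ \tfrac{113}{148}\big\}=\tfrac14 .$$

- For $1/4<\alpha<1$ and $\alpha_k=\bar\alpha_k$, convergence is linear from every starting point.
- For $\alpha<1/4$, there are starting points from which every admissible choice gives error $\exp(-\Theta(\sqrt k))$.
- For $\alpha=0$, let $w_1$ be obtained by adding the same small positive number to the nine zero coordinates of $z^*$. Then $\kappa=3/25$ and $\tau_\infty=875/1348$, so the error is $\exp(-(c_*+o(1))\sqrt k)$ with $c_*\approx0.967$.

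**Conclusion.** The convergence theorem of [4] cannot be improved to linear convergence for all admissible parameters, even on nondegenerate LASSO problems with orthonormal rows. Under (A1)–(A3), with $\gamma\le1$ and $\zeta\ge2/3$, we found the exact stretched exponential rate without inertia on an open set of starting points, and a range of inertia that makes convergence linear there. For solutions with one nonzero entry we found the sharp global threshold. We have not determined the threshold for larger supports, the behavior at the threshold itself, or the effect of over-relaxation $\gamma>1$.

## REFERENCES

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, 9 (2001), 3–11.

[2] M. A. T. Figueiredo, R. D. Nowak and S. J. Wright, Gradient projection for sparse reconstruction: Application to compressed sensing and other inverse problems, *IEEE J. Sel. Top. Signal Process.*, 1 (2007), 586–597.

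[3] P. Gao and C. He, An efficient three-term conjugate gradient method for nonlinear monotone equations with convex constraints, *Calcolo*, 55 (2018), Paper No. 53.

[4] A. H. Ibrahim, P. Kumam, M. Sun, P. Chaipunya and A. B. Abubakar, Projection method with inertial step for nonlinear equations: Application to signal recovery, *J. Ind. Manag. Optim.*, doi:10.3934/jimo.2021173.

[5] Q. Li and D.-H. Li, A class of derivative-free methods for large-scale nonlinear monotone equations, *IMA J. Numer. Anal.*, 31 (2011), 1625–1635.

[6] J. Liang, J. Fadili and G. Peyré, Activity identification and local linear convergence of forward-backward-type methods, *SIAM J. Optim.*, 27 (2017), 408–437.

[7] J. J. Maulén, I. Fierro and J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.

[8] B. O'Donoghue and E. Candès, Adaptive restart for accelerated gradient schemes, *Found. Comput. Math.*, 15 (2015), 715–732.

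[9] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *Ž. Vyčisl. Mat. i Mat. Fiz.*, 4 (1964), 791–803.

[10] M. V. Solodov and B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1998, 355–369.

[11] S. Tao, D. Boley and S. Zhang, Local linear convergence of ISTA and FISTA on the LASSO problem, *SIAM J. Optim.*, 26 (2016), 313–336.

[12] Y. Xiao and H. Zhu, A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing, *J. Math. Anal. Appl.*, 405 (2013), 310–319.

[13] T. Yoon, S. Choudhury, E. Greenberg and N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581.

[14] Z. Zhao, X.-Q. Jin and T.-T. Yao, An adaptive projection algorithm for solving nonlinear monotone equations with convex constraints, *East Asian J. Appl. Math.*, 14 (2024), 579–600.
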